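\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{stat}{Assertion}
\newtheorem{theo}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Db}{\mathbf D}
\newcommand{\Cb}{\mathbf C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sat}{sat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the number of disturbances that decide\\ a dynamic retention problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\noindent UDC 517.977

\begin{abstract}
We consider non-anticipative control of a system in $\R^d$ on a finite time interval. The right-hand side is bounded on the reachable region and Lipschitz in the state. The set of disturbances is arbitrary: it need not be decomposable and carries no topology. If the controller observes the disturbance, the optimal guaranteed result for a Lipschitz payoff, and in particular the least achievable violation of a constraint, is determined up to $\varepsilon$ by subsets of $\exp O(d/\varepsilon^2)$ disturbances. If the control enters additively, $\exp O(d/\varepsilon)$ disturbances suffice, even when the disturbance is observed only partly. For systems linear in the state with convex payoff, these bounds can be replaced by $\exp O(1/\varepsilon^2)$ and $\exp O(\varepsilon^{-1}\log\varepsilon^{-1})$ in every dimension. All four exponents have the optimal order: the first for $d\ge2$, the second for $d\ge1$, and the last two among bounds independent of the dimension.
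\end{abstract}

\noindent\textbf{Keywords:} retention problem, indecomposable set of disturbances, quasi-strategy, Helly-type theorem, scenario tree.

\section*{Introduction}

We study the retention problem of the theory of differential games \cite{KS}: the motion of a controlled system must be kept in a given set whatever disturbance acts. Following Serkov \cite{S19}, we do not assume that the set $\Omega$ of disturbances is decomposable, that is, closed under gluing two disturbances at an instant. In \cite{S19} a solvability criterion is obtained by continuing Chentsov's programmed iterations \cite{Ch} transfinitely. That criterion involves the whole of $\Omega$, and the ordinal it uses depends on the size of $\Omega$. We ask how many disturbances are actually responsible for the answer.

For systems governed by ordinary differential equations, we show that a number $N(\varepsilon)$ independent of $\Omega$ suffices for accuracy $\varepsilon$, provided that the disturbance is observed or the control is additive. If the problem is solvable for every set of at most $N(\varepsilon)$ disturbances, then for any $\varepsilon'>\varepsilon$ a single strategy solves it within $\varepsilon'$ for all of $\Omega$. The same holds for the optimal guaranteed result with any $1$-Lipschitz payoff. We also find the least such number. Normalize the horizon and the speed to $1$. For small $\varepsilon$, and up to factors depending only on the Lipschitz constant of the system, $\log N(\varepsilon)$ is as follows.

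\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & nonlinear problems & linear--convex problems,\\[-3pt]
 & in $\R^d$ & all dimensions at once\\ \hline
observed disturbance & $d/\varepsilon^2$ \ ($d\ge2$) & $1/\varepsilon^2$\\
additive control & $d/\varepsilon$ & $\varepsilon^{-1}\log\varepsilon^{-1}$
\end{tabular}
\end{center}

The upper bounds are Theorems~\ref{th1} and~\ref{th2}, and the lower bounds are Theorem~\ref{th3}. The upper bounds assert that a small decisive set exists; we do not claim an efficient way to find it.

Such a set cannot be obtained just by taking a net in $\Omega$. The set $\Omega$ need not be totally bounded. Moreover, an arbitrarily small perturbation can make all disturbances distinguishable from the start, and so reveal the future to the controller. Nor is it enough to count motions: they have an $\varepsilon$-net of size $\exp O(d/\varepsilon)$, far below the first entry of the table.

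Guarantee optimization under compactness constraints on the disturbances was studied by Kryazhimskii \cite{Kr} and Serkov \cite{S14}, and for finite sets of disturbances by Gomoyunov and Serkov \cite{GS}. A finite set has finitely many branching instants, and non-anticipation at finitely many instants is handled by a finite procedure \cite{S23}. For static convex problems, reduction to few constraints goes back to Helly's theorem \cite{Le}, which has a dimension-free approximate form \cite{ABMT}. In discrete time, scenario trees are used for linear systems with disturbances in a polytope \cite{SM} and in multistage stochastic programming \cite{Sh}. There the size of the tree grows with the number of stages. We know of no earlier bound for non-anticipative control in continuous time that is uniform over all sets of disturbances.

Several known devices enter the proofs. Section~\ref{s2} uses extremal shift \cite{KS}, the copying of a control with a delay \cite{Fr}, and Macbeath regions \cite{Ma,ELR}. Section~\ref{s3} uses a duality of the kind behind the stochastic program maximin \cite{K85}, together with conditional sampling \cite{Sh}. The examples in Section~\ref{s4} use the two-expert regret game and the halving algorithm \cite{CL}.

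\section{Statement of the problem}

\paragraph{Notation.}
Let $I=[0,1]$ and $\Cb=C(I,\R^d)$. We write $|\cdot|$ for the Euclidean norm and for the cardinality of a set, and $\|\cdot\|$ for the uniform norm. For a fixed integer $k\ge1$, put $t_i=i/k$ and $I_i=[t_{i-1},t_i)$.

\paragraph{Dynamic system.}
Fix a nonempty set $\Omega$ of disturbances and a nonempty separable metric space $U$. A \emph{control} is a measurable function $u:I\to U$; controls equal almost everywhere are identified. The system is
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t),\omega),\qquad x(0)=x_0\in\R^d,\qquad\omega\in\Omega .
\end{equation}
Throughout, $f$ is measurable in $t$, continuous in $u$ and $L$-Lipschitz in $x$, and $|f|\le1$ whenever $|x-x_0|\le1$. Other finite horizons and speed bounds reduce to these by scaling. The solution of \eqref{sys} is denoted by $x[u,\omega]$. It is $1$-Lipschitz and stays in the ball $|x-x_0|\le1$.

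The information of the controller is given by equivalence relations $\sim_t$ on $\Omega$, $t\in I$. Here $\omega\sim_t\nu$ means that $\omega$ and $\nu$ cannot be told apart before the instant $t$. We assume that all disturbances are $\sim_0$-equivalent and that $\omega\sim_t\nu$ implies $\omega\sim_s\nu$ for $s\le t$. We call the system
\begin{itemize}
\item \emph{observed} if $\omega\sim_t\nu$ implies $f(s,\cdot,\cdot,\omega)=f(s,\cdot,\cdot,\nu)$ for all $s<t$;
\item \emph{additive} if $U$ lies in the unit ball of $\R^d$ and $f=u+h(t,x,\omega)$.
\end{itemize}
In the \emph{standard case}, $\Omega$ is an arbitrary set of functions on $I$, $f$ depends on $\omega$ only through $\omega(t)$, and $\omega\sim_t\nu$ means that $\omega=\nu$ on $[0,t)$. Such a system is observed. An additive system need not be: its controller may see the disturbance partly, with a delay, or not at all.

\paragraph{Control procedures and the retention problem.}
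A \emph{strategy} on a nonempty set $\Omega'\subset\Omega$ assigns a control $\alpha(\omega)$ to each $\omega\in\Omega'$ so that $\omega\sim_t\nu$ implies $\alpha(\omega)=\alpha(\nu)$ on $[0,t)$. A \emph{payoff} is a function $\gamma:\Cb\times\Omega\to\R$ that is $1$-Lipschitz in the first variable. Put
\[
V(\Omega')=\inf_\alpha\sup_{\omega\in\Omega'}\gamma\bigl(x[\alpha(\omega),\omega],\omega\bigr),
\qquad
V_N=\sup_{\Omega'\subset\Omega,\ 1\le|\Omega'|\le N}V(\Omega'),
\]
where $\alpha$ runs over the strategies on $\Omega'$. Clearly $V_N\le V(\Omega)$. For a class of problems, $N(\varepsilon)$ is the least $N$ such that $V(\Omega)\le V_N+\varepsilon$ throughout the class. A problem is \emph{linear--convex} if $f=A(t,\omega)x+f(t,0,u,\omega)$ and every $\gamma(\cdot,\omega)$ is convex. Convexity of $U$ is not required.

In the retention problem, a nonempty set $\Db\subset\Cb$ of admissible motions is given and $\gamma(x,\omega)=\dist(x,\Db)$. This covers terminal constraints, phase constraints and constraints on histories. The problem is \emph{solvable} for $\Omega'$ if some strategy on $\Omega'$ keeps all its motions in $\Db$. In that case $V(\Omega')=0$.

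\section{Finite sets of disturbances that decide the problem}\label{s2}

\paragraph{Codes.}
We first reduce the question to one about the dynamics alone. A \emph{code} is a finite set $\mathcal C$ of words $c=(c_1,\dots,c_k)$, together with a strategy $\alpha_c$ on $\Omega$ for each word. We require that $\alpha_c(\omega)$ on $[0,t_i)$ depend on $c$ only through $c_1,\dots,c_i$. The code is \emph{$\varepsilon$-accurate} if to every control $u$ and every $\omega\in\Omega$ one can assign a word $c(u,\omega)\in\mathcal C$ with two properties:
\begin{itemize}
\item[(C1)] its $i$th letter depends only on the restriction of $u$ to $[0,t_{i-1})$ and on the $\sim_{t_{i-1}}$-class of $\omega$;
\item[(C2)] $\|x[u,\omega]-x[\alpha_{c(u,\omega)}(\omega),\omega]\|\le\varepsilon$.
\end{itemize}

\begin{stat}\label{code}
If there is an $\varepsilon$-accurate code with at most $N$ words, then $V(\Omega)\le V_N+\varepsilon$.
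\end{stat}

\begin{proof}
Fix a real number $r<V(\Omega)$. A position of level $i$ is a pair $(F,u)$, where $F$ is a $\sim_{t_i}$-class and $u$ is a control on $[0,t_i)$. Call it \emph{lost} if every strategy on $F$ whose values extend $u$ has payoff greater than $r$ for some $\omega\in F$. The only position of level $0$ is lost.

Let $(F,u)$ be a lost position of level $i-1$, and let $\beta$ be a strategy on $F$ whose values extend $u$. On each $\sim_{t_i}$-class $F'\subset F$ the values of $\beta$ have a common restriction $u_{F'}$ to $[0,t_i)$. At least one position $(F',u_{F'})$ is lost. Indeed, otherwise choose on each $F'$ a strategy that extends $u_{F'}$ and has all payoffs at most $r$. Together these form a strategy on $F$: non-anticipation for $t\le t_i$ is inherited from $\beta$, and for $t>t_i$ it concerns one class $F'$ only. This contradicts the assumption on $(F,u)$.

Hence, by induction on $i$, we can attach to each prefix $(c_1,\dots,c_i)$ of a word $c\in\mathcal C$ a $\sim_{t_i}$-class
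\[
F(c_1,\dots,c_i)\subset F(c_1,\dots,c_{i-1})
\]
that forms a lost position with the restriction of $\alpha_c$. At level $k$ this gives, for each word $c$, a disturbance $\omega_c\in F(c)$ such that
\begin{equation}\label{bad}
\gamma\bigl(x[\alpha_c(\omega_c),\omega_c],\omega_c\bigr)>r .
\end{equation}

Put $\Omega'=\{\omega_c:c\in\mathcal C\}$, and let $\alpha$ be any strategy on $\Omega'$. Define $T:\mathcal C\to\mathcal C$ by $T(c)=c(\alpha(\omega_c),\omega_c)$. Suppose that $c$ and $c'$ have the same first $i-1$ letters. Then $\omega_c\sim_{t_{i-1}}\omega_{c'}$, so $\alpha(\omega_c)=\alpha(\omega_{c'})$ on $[0,t_{i-1})$. By (C1), $T(c)$ and $T(c')$ have the same first $i$ letters. Thus the iterate $T^k$ is constant, and its value $c$ is a fixed point of $T$. For this word, (C2) and \eqref{bad} give $\gamma(x[\alpha(\omega_c),\omega_c],\omega_c)>r-\varepsilon$. Therefore $V(\Omega')\ge r-\varepsilon$.
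\end{proof}

\paragraph{A code for observed systems.}
The letters of this code are quantized directions of extremal shift.

\begin{stat}\label{shift}
An observed system has a $5e^L/\sqrt k$-accurate code with at most $5^{dk}$ words.
\end{stat}

\begin{proof}
Let $G$ be a maximal $1$-separated subset of the ball of radius $2$ in $\R^d$. It is a $1$-net of that ball, and $|G|\le5^d$ by comparison of volumes. The words are the sequences with $c_1=0$ and $c_{i+1}\in c_i+G/k$. Put
\[
\Phi(w)=\sqrt{|w|^2+\kappa^2},\qquad\kappa=\sqrt{3/(2k)},\qquad\ell_i=\nabla\Phi(c_i).
\]
Then $|\ell_i|\le1$, and $\nabla\Phi$ is $1/\kappa$-Lipschitz.

Fix $\eta>0$ and a dense sequence in $U$. We define $\bar u=\alpha_c(\omega)$ and its motion $x$ successively on intervals of length $\eta$. For $t\in I_i$, let $\bar u(t)$ be the first member of the sequence at which the function
\[
u\mapsto\bigl\langle\ell_i,f\bigl(t,x(\max\{t-\eta,0\}),u,\omega\bigr)\bigr\rangle
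\]
is less than its infimum plus $\eta$. This control is measurable. Since the system is observed, $\alpha_c$ is a strategy.

Now let a control $u$ and a disturbance $\omega$ be given. For the word $c$ under construction, put
\[
w(t)=\frac12\int_0^t\bigl[f(s,x(s),\bar u(s),\omega)-f(s,x(s),u(s),\omega)\bigr]\,ds .
\]
Then $|\dot w|\le1$, and $\ip{\ell_i}{\dot w}\le(1+2L)\eta$ almost everywhere on $I_i$. Suppose that $c_1,\dots,c_i$ have been chosen and $|c_i-w(t_{i-1})|\le1/k$. These letters determine $w$ up to $t_i$, and $|w(t_i)-c_i|\le2/k$. Let $c_{i+1}$ be the first point of $c_i+G/k$, in a fixed ordering of $G$, that is within $1/k$ of $w(t_i)$. This rule satisfies (C1).

Almost everywhere on $I_i$ we have
\[
\frac{d}{dt}\Phi(w)\le\ip{\ell_i}{\dot w}+\frac{|w-c_i|}{\kappa}
\le(1+2L)\eta+\frac{1/k+t-t_{i-1}}{\kappa}.
\]
Integration gives
\[
\|w\|\le\kappa+\frac{3}{2k\kappa}+(1+2L)\eta=\sqrt{6/k}+(1+2L)\eta .
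\]
For $y=x[u,\omega]$ we have $|x(t)-y(t)|\le2|w(t)|+L\int_0^t|x-y|\,ds$. Gronwall's inequality yields $\|x-y\|\le2e^L\|w\|$. Since $2\sqrt6<5$, (C2) holds for small $\eta$.
\end{proof}

\paragraph{A code for additive systems.}
Here a strategy $\alpha_c$ will repeat the mean values of a given control with a delay of one step. Rounding each mean separately to accuracy $1/k$ would need about $k^{dk}$ words. To do better, we carry the rounding error forward. The difficulty is that the rounded values must remain in the same convex set as the means.

\begin{stat}\label{quant}
Let $P\subset\R^d$ be a nonempty convex compact set. There is a map $(p_1,\dots,p_k)\mapsto(a_1,\dots,a_k)$ of $P^k$ into itself that takes at most $54^{dk}$ values and has the following properties for every $i$: the point $a_i$ depends only on $p_1,\dots,p_i$, and
\[
\sum_{j\le i}(p_j-a_j)\in P-P .
\]
\end{stat}

\begin{proof}
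We take interiors and volumes in the affine hull of $P$. Let its dimension be $m$; the case $m=0$ is trivial. For $z\in P$ put
\[
M(z)=(P-z)\cap(z-P),\qquad R(z)=z+\tfrac15M(z).
\]
The set $M(z)$ is convex and symmetric, and $R(z)$ is a Macbeath region. For $z,z'\in P$ and $0<\theta<1$, write $z\preceq_\theta z'$ if $z'\in\theta z+(1-\theta)P$. We need three facts.
\begin{itemize}
\item[(i)] If $z\preceq_\theta z'\preceq_{\theta'}z''$, then $z\preceq_{\theta\theta'}z''$.
\item[(ii)] If $z\preceq_\theta z'$, then $\theta M(z)\subset M(z')$ and $\theta(z-z')\in M(z')$.
\item[(iii)] If $z'\in z+\lambda M(z)$ and $0<\lambda<1$, then $z\preceq_{1-\lambda}z'$ and $z'\preceq_{1/(1+\lambda)}z$.
\end{itemize}
Fact (i) follows from convexity. For (ii), write $z'=\theta z+(1-\theta)p$ with $p\in P$, and let $y\in M(z)$. Then $P$ contains the points $z'\pm\theta y=\theta(z\pm y)+(1-\theta)p$, $z'+\theta(z-z')$ and $z'-\theta(z-z')=\theta z'+(1-\theta)p$. For (iii), write $z'=z+\lambda y$ with $y\in M(z)$. Then $z'=(1-\lambda)z+\lambda(z+y)$ and $(1+\lambda)z=z'+\lambda(z-y)$.

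Choose a maximal set $Z$ of interior points whose regions $R(a)$, $a\in Z$, are pairwise disjoint. For each interior point $z$, fix $a=a(z)\in Z$ such that $R(a)$ meets $R(z)$. Applying (iii) to a common point and then (i), we get $a\preceq_{2/3}z$ and $z\preceq_{2/3}a$. By (ii), $M(a)\subset\frac32M(z)$. Hence
\begin{equation}\label{near}
z-a\in\tfrac15M(a)+\tfrac15M(z)\subset\tfrac12M(z).
\end{equation}

By Fubini's theorem, $\int_P\vol M(z)\,dz=2^{-m}(\vol P)^2$. So we can fix an interior point $b_0$ with $\vol M(b_0)\ge2^{-m}\vol P$. Define
\[
z_i=\tfrac12(b_{i-1}+p_i),\qquad a_i=a(z_i),\qquad b_i=2z_i-a_i=b_{i-1}+p_i-a_i .
\]
If $b_{i-1}$ is interior, so is $z_i$. By \eqref{near} and (iii), $b_i\in P$ and $z_i\preceq_{1/2}b_i$, so $b_i$ is interior too. The recursion is therefore well defined, and $\sum_{j\le i}(p_j-a_j)=b_i-b_0\in P-P$.

We count the output sequences backwards. For every $y\in R(a_i)$,
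\[
y\preceq_{5/6}a_i\preceq_{2/3}z_i\preceq_{1/2}b_i\preceq_{1/2}z_{i+1}\preceq_{2/3}a_{i+1}.
\]
The product of the indices is $5/54$. By (i) and (ii), $R(a_i)\subset a_{i+1}+\frac{54}5M(a_{i+1})$. The regions are disjoint. So, for a given value of $a_{i+1}$, the sum of $\vol R(a_i)$ over all values of $a_i$ that can precede it is at most $54^m\vol R(a_{i+1})$. Summing successively over $a_1,a_2,\dots,a_k$, we obtain
\[
\sum_{(a_1,\dots,a_k)}\vol R(a_1)\le54^{m(k-1)}\sum_{a\in Z}\vol R(a)\le54^{m(k-1)}\vol P,
\]
where the first sum is over the distinct output sequences. Finally, $b_0\preceq_{1/3}a_1$, so $\vol R(a_1)\ge30^{-m}\vol P$. There are therefore at most $30^m54^{m(k-1)}\le54^{dk}$ sequences.
\end{proof}

\begin{theo}\label{th1}
For every set $\Omega$, every payoff and every integer $k\ge1$, the inequality $V(\Omega)\le V_N+\varepsilon$ holds with
\begin{itemize}
\item[\rm(a)] $N=5^{dk}$ and $\varepsilon=5e^L/\sqrt k$, if the system is observed;
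\item[\rm(b)] $N=54^{dk}$ and $\varepsilon=6e^L/k$, if the system is additive.
\end{itemize}
\end{theo}

\begin{proof}
Part (a) follows from Assertions~\ref{code} and~\ref{shift}.

For (b), apply Assertion~\ref{quant} to the closed convex hull $P$ of $U$, and fix $a_0\in P$. The words are $c=(a_0,a_1,\dots,a_{k-1})$, where $(a_1,\dots,a_k)$ is an output sequence. For each $i$ and each $a\in P$, fix a piecewise constant $U$-valued function on $I_i$ whose mean is within $1/k$ of $a$. Let $\alpha_c(\omega)$ on $I_i$ be the function chosen for $a_{i-1}$. It does not depend on $\omega$.

Given a control $u$, let $p_i\in P$ be its mean on $I_i$, and take the corresponding word. Then (C1) holds. Since $P$ lies in the unit ball,
\[
\Bigl|\int_0^{t_i}(\alpha_c(\omega)-u)\,dt\Bigr|
\le\frac1k+\frac1k\Bigl|a_0-p_i+\sum_{j=1}^{i-1}(a_j-p_j)\Bigr|\le\frac5k .
\]
Every instant is within $1/(2k)$ of some $t_i$, so the bound $6/k$ holds for any upper limit of integration. Gronwall's inequality gives (C2) with $\varepsilon=6e^L/k$, and Assertion~\ref{code} applies.
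\end{proof}

In particular, for observed systems and for additive systems,
\begin{equation}\label{fin}
V(\Omega)=\sup\{V(\Omega'):\Omega'\subset\Omega\text{ finite and nonempty}\}.
\end{equation}
For a system of neither kind, even \eqref{fin} can fail. Let $\dot x=u\,\omega(t)$, $x_0=0$, $U=\{-1,1\}$ and $\gamma=|x(1)|$. Let $\Omega$ consist of all measurable functions with values in $[-1,1]$, and let the controller have no information. The choice $\omega=u$ gives $V(\Omega)=1$, whereas rapidly oscillating controls give $V(\Omega')=0$ for every finite $\Omega'$.

\paragraph{Quasi-strategies.}
In the standard case, a set-valued \emph{quasi-strategy} assigns to each $\omega$ a nonempty set of motions under $\omega$, so that the sets assigned to $\omega\sim_t\nu$ have the same restrictions to $[0,t]$. The procedures of \cite{S19}, where non-anticipation is expressed through coincidence of bundles of motions, have this property.

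On a finite set, every quasi-strategy contains the motions of a strategy. To see this, take the disturbances one at a time. For a new $\omega$, choose an earlier $\nu$ that agrees with it on the longest interval $[0,\tau)$. The motion already selected for $\nu$, restricted to $[0,\tau]$, has a continuation in the set assigned to $\omega$. Use the control of $\nu$ before $\tau$, and a control generating this continuation afterwards.

By \eqref{fin}, strategies and quasi-strategies therefore give the same optimal guaranteed result for every $\Omega$. In particular, suppose that the retention problem is solvable by a quasi-strategy for every set of at most $5^{dk}$ disturbances. Then for any $\varepsilon'>5e^L/\sqrt k$ a single strategy on $\Omega$ keeps all motions within $\varepsilon'$ of $\Db$.

\section{Bounds independent of the dimension}\label{s3}

For linear--convex problems the factor $d$ can be removed. The decisive set will be the set of leaves of a random tree with two branches at each step.

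\begin{theo}\label{th2}
For every linear--convex problem, in any dimension and with any set $\Omega$, and for every integer $k\ge1$, the inequality $V(\Omega)\le V_{2^k}+\varepsilon$ holds with
\begin{itemize}
\item[\rm(c)] $\varepsilon=4e^L/\sqrt k$, if the system is observed;
\item[\rm(d)] $\varepsilon=(4\log_2k+5)\,e^L/k$, if the system is additive.
\end{itemize}
\end{theo}

\begin{proof}
By \eqref{fin} we may assume that $\Omega$ is finite. Put $r=V(\Omega)$ and $K=e^L$.

\smallskip
\emph{1. Multipliers.}
Let $\mathcal X$ be the closure in $\Cb^\Omega$ of the set of families $(x[\alpha(\omega),\omega])_{\omega\in\Omega}$, where $\alpha$ runs over all strategies. It is compact by the Arzel\`a--Ascoli theorem. Alternating two strategies on ever shorter intervals of equal length gives strategies again. By linearity in $x$, their motions converge to the half-sums of the original motions. Hence $\mathcal X$ is convex.

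Let $x^\circ$ minimize the continuous convex function $\max_\omega\gamma(x_\omega,\omega)$ on $\mathcal X$. The minimum is $r$. Apply the optimality condition and the formula for the subdifferential of a maximum. They give a probability $\pi$ on $\Omega$ and $\R^d$-valued measures $\mu_\omega$ on $I$, of total variation at most $1$, such that the affine functionals $\lambda_\omega(y)=r+\int\ip{y-x^\circ_\omega}{d\mu_\omega}$ satisfy
\begin{equation}\label{kt}
\lambda_\omega\le\gamma(\cdot,\omega)\quad\text{if }\pi(\omega)>0,
\qquad
\sum_\omega\pi(\omega)\lambda_\omega(x_\omega)\ge r\quad\text{for all }x\in\mathcal X .
\end{equation}

Let $\Psi_\omega(s,t)$ be the transition matrix of $\dot x=A(t,\omega)x$, and put
\[
q_\omega(t)=\int_{[t,1]}\Psi_\omega(s,t)^{\top}d\mu_\omega(s)\quad(t\in I),\qquad q_\omega(t)=0\quad(t>1).
\]
For $z\in\R^d$, the function $t\mapsto\mathbf 1_{[0,s]}(t)\Psi_\omega(s,t)^\top z$ has variation at most $e^{Ls}|z|$ on $[0,\infty)$. Thus $q_\omega$ has variation at most $K$, and $|q_\omega|\le K$.

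Put $b(t,u,\omega)=f(t,x_0,u,\omega)$ in case (c) and $b(t,u,\omega)=u$ in case (d). By variation of constants,
\[
\lambda_\omega(x[u,\omega])=g_\omega+\int_0^1\ip{q_\omega(t)}{b(t,u(t),\omega)}\,dt,
\]
where $g_\omega$ does not depend on $u$. In both cases $|b|\le1$, and $b(s,\cdot,\omega)=b(s,\cdot,\nu)$ whenever $\omega\sim_t\nu$ and $s<t$. The function
\[
H(t,p,\omega)=\inf_{u\in U}\ip p{b(t,u,\omega)}
\]
is concave and $1$-Lipschitz in $p$.

Regard $g$ and $q(t)$ as random variables on $(\Omega,\pi)$. For $i<k$, let $\E_i$ be the conditional expectation given the $\sim_{t_i}$-class, taken to be zero on null classes. For $i\ge k$, let $\E_i$ be the identity. Put $\Delta_i=\E_i-\E_{i-1}$.

Consider the strategy that, for $t\in I_i$, minimizes $\ip{\E_{i-1}q(t)}{b(t,u,\omega)}$ up to $\eta$. We make it measurable as in Assertion~\ref{shift}. The resulting value of $b$ is constant on $\sim_{t_i}$-classes, so in its expected product with $q(t)$ we may replace $q(t)$ by $\E_iq(t)$. Substituting this strategy in \eqref{kt} and letting $\eta\to0$, we get
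\begin{equation}\label{up}
r\le\E g+\sum_{i=1}^k\int_{I_i}\Bigl(\E H(t,\E_{i-1}q(t),\omega)+\E|\Delta_iq(t)|\Bigr)dt .
\end{equation}
In case (d) that value of $b$ is constant on $\sim_{t_{i-1}}$-classes, so \eqref{up} holds without the term $\E|\Delta_iq(t)|$.

\smallskip
\emph{2. The random tree.}
We attach a random disturbance $\omega_\sigma$ to each binary word $\sigma$ of length $|\sigma|\le k$. At the root it has law $\pi$. Given all draws at depths at most $i<k$, the draws at depth $i+1$ are independent, and both children of $\sigma$ have law $\pi$ conditioned on the $\sim_{t_i}$-class of $\omega_\sigma$. Each $\omega_\sigma$ then has law $\pi$. All descendants of $\sigma$ are $\sim_{t_{|\sigma|}}$-equivalent to $\omega_\sigma$.

Let $\Omega'$ be the set of disturbances at the $2^k$ leaves. Let $\hat q_\sigma(t)$ be the average of $q(t)$ over the leaves below $\sigma$. If $|\sigma|=i$, any strategy on $\Omega'$ uses the same control on $I_i$ at all these leaves. Bound the maximum of $\gamma$ from below by the average of $\lambda$ over all leaves, and take expectations. This gives
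\begin{equation}\label{low}
V_{2^k}\ge\E V(\Omega')\ge\E g+\sum_{i=1}^k\int_{I_i}\E H(t,\hat q_{\sigma_i}(t),\omega_{\sigma_i})\,dt,
\end{equation}
where $\sigma_i$ is any fixed word of length $i$.

For $|\sigma|=i$ we have
\begin{equation}\label{dec}
\hat q_\sigma(t)-(\E_{i-1}q(t))(\omega_\sigma)
=\sum_{j=0}^{k-i}2^{-j}\sum_{\tau}(\Delta_{i+j}q(t))(\omega_\tau),
\end{equation}
where the inner sum is over the $2^j$ extensions $\tau$ of $\sigma$ of length $i+j$. Given the draws at smaller depths, the terms at one depth are independent and have mean zero. All the terms are therefore orthogonal, and
\begin{equation}\label{var}
\E\bigl|\hat q_\sigma(t)-(\E_{i-1}q(t))(\omega_\sigma)\bigr|^2=\sum_{j\ge0}2^{-j}\,\E|\Delta_{i+j}q(t)|^2 .
\end{equation}

In the remaining steps, for $s\in[0,1/k)$, put $q_i=q(t_{i-1}+s)$ if $i\le k$ and $q_i=0$ if $i>k$. Then $|q_i|\le K$ and $\sum_i|q_i-q_{i+1}|\le K$.

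\smallskip
\emph{3. Case {\rm(c)}.}
For each $j\ge0$,
\begin{align*}
\sum_{i=1}^k\E|\Delta_{i+j}q_i|^2
&=\sum_{i=1}^k\bigl(\E|\E_{i+j}q_i|^2-\E|\E_{i+j-1}q_i|^2\bigr)\\
&\le\sum_{i=1}^k\bigl(\E|\E_{i+j}q_i|^2-\E|\E_{i+j}q_{i+1}|^2\bigr)
\le2K\,\E\sum_{i=1}^k|q_i-q_{i+1}|\le2K^2 .
\end{align*}
Integrating in $s$ gives $\sum_i\int_{I_i}\E|\Delta_{i+j}q(t)|^2dt\le2K^2/k$. Subtract \eqref{low} from \eqref{up}. The Lipschitz property of $H$, formula \eqref{var} and the Cauchy--Schwarz inequality yield
\[
r-V_{2^k}\le\sqrt{4K^2/k}+\sqrt{2K^2/k}\le4K/\sqrt k .
\]

\emph{4. Case {\rm(d)}.}
Now $H=H(p)$ and $H(0)=0$. Put $J=\lceil2\log_2k\rceil$. The sum of the terms of \eqref{dec} with $j>J$ has mean square at most $2^{-J}K^2\le K^2/k^2$. Up to this sum, $\hat q_\sigma(t)$ is the average of $\E_{i+J}q(t)$ over the descendants of $\sigma$ at depth $\min\{i+J,k\}$. By concavity,
\[
\E H(\hat q_\sigma(t))\ge\E H(\E_{i+J}q(t))-K/k .
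\]
Put $h_i=\E H(\E_{i-1}q_i)$. Then $|h_i|\le K$, and $h_i=0$ for $i>k$. Therefore
\[
\sum_{i=1}^k\bigl(h_i-\E H(\E_{i+J}q_i)\bigr)
\le\sum_{i=1}^k\bigl(h_i-h_{i+J+1}+\E|q_i-q_{i+J+1}|\bigr)\le2(J+1)K .
\]
Integrate in $s$, and compare \eqref{low} with \eqref{up} without its last term. We obtain
\[
r-V_{2^k}\le(2J+3)K/k\le(4\log_2k+5)K/k .\qedhere
\]
\end{proof}

\section{Sharpness of the bounds}\label{s4}

The four parts of the next theorem correspond to the four parts of Theorems~\ref{th1} and~\ref{th2}.

\begin{theo}\label{th3}
There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,c)$ and in each case below, there is a retention problem that is solvable for every set of at most $N$ disturbances, although $V(\Omega)>\varepsilon$:
\begin{itemize}
\item[\rm(a)] $d\ge2$ is arbitrary, and $\log N\ge c\,d/\varepsilon^2$;
\item[\rm(b)] $d\ge1$ is arbitrary, the system is additive, and $\log N\ge c\,d/\varepsilon$;
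\item[\rm(c)] $d=2$, the problem is linear--convex, and $\log N\ge c/\varepsilon^2$;
\item[\rm(d)] for some $d\le\varepsilon^{-2}$, the problem is additive and linear--convex, and $\log N\ge c\,\varepsilon^{-1}\log\varepsilon^{-1}$.
\end{itemize}
All these problems belong to the standard case, have $L=0$ and constrain only $x(1)$. In {\rm(a)} and {\rm(b)}, $\Omega$ may be the set of all continuous functions, or of all measurable functions, with values in a cube.
\end{theo}

\begin{proof}
Each example depends on an integer $n\ge32$. We shall obtain the following bounds.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 &\text{(a)}&\text{(b)}&\text{(c)}&\text{(d)}\\ \hline
V(\Omega)\text{ is at least}&1/(768\sqrt n)&1/(3n)&1/(128\sqrt n)&1/(16n)\\
\text{solvable if }|\Omega'|\text{ is at most}&e^{n(d-1)/32}&2^{nd/4}&2^{n/6}&n^{n/4}
\end{array}
\]
In (d) the dimension is $9n^2$. The theorem follows by taking the largest $n$ for which the entry in the first row exceeds $\varepsilon$. Note that for a terminal constraint, $\dist(x,\Db)$ is the distance from $x(1)$ to the target set.

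\smallskip
\emph{Example {\rm(a)}.}
Put $m=d-1$ and $\beta=n^{-1/2}$. Let $u(t),\omega(t)\in[-1,1]^m$, $x_0=0$, and
\[
\dot x_j=\frac{u_j}{2\sqrt m}\quad(j\le m),\qquad\dot x_d=\frac{\ip u\omega}{2m}.
\]
The target is $\{G\ge\beta/256\}$, where $G(x)=2m^{-1/2}\sum_{j\le m}|x_j|-2x_d$. The function $G$ is $3$-Lipschitz. With $z_j(t)=\int_0^tu_j$, we have
\[
G(x(1))=\frac1m\sum_{j=1}^mG_j,\qquad G_j=|z_j(1)|-\int_0^1u_j\omega_j\,dt .
\]

Let a strategy on $\Omega$ be given, and put $\psi(s)=\sqrt{s^2+\eta^2}$. By non-anticipation we can construct, successively on intervals of length $\eta^2$, a continuous disturbance such that
\[
\omega_j(t)=\psi'\bigl(z_j(\max\{t-\eta^2,0\})\bigr).
\]
At each stage, the part already built is extended by a constant in order to evaluate the strategy. Since $|\psi''|\le1/\eta$, we get
\[
|z_j(1)|\le\psi(z_j(1))=\eta+\int_0^1\psi'(z_j)u_j\,dt\le2\eta+\int_0^1\omega_ju_j\,dt .
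\]
So $G(x(1))\le2\eta$. As $\eta$ is arbitrary, $V(\Omega)\ge\beta/768$.

For a small set of disturbances we choose a strategy at random. Consider one coordinate, omit its index, and fix $\omega$. Split $I$ into $n$ equal cells, and take independent uniform signs $\sigma_1,\dots,\sigma_n$. Let $\sat$ be the projection of $\R$ onto $[-1,1]$, and put $\mu=\beta^2/256$. On the $i$th cell consider
\begin{equation}\label{fb}
\dot z=u=\tfrac14\sigma_i+\tfrac34\sat(y/\mu),\qquad y=z-\beta\omega,
\end{equation}
starting from $z(0)=0$. The strategy follows \eqref{fb} until the first instant $\tau$ at which $|z|=\beta$, and uses $u=0$ afterwards. If there is no such instant, put $\tau=1$. Before $\tau$ we have $yu\ge|y|/2-\mu$. Also $\int_0^\tau yu\,dt=z(\tau)^2/2-\beta\int_0^\tau\omega u\,dt$. Hence
\begin{equation}\label{Gj}
G_j\ge\Bigl(|z(\tau)|-\frac{z(\tau)^2}{2\beta}\Bigr)+\frac1{2\beta}\int_0^\tau|y|\,dt-\frac\beta{256}.
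\end{equation}
The term in parentheses is nonnegative, and it equals $\beta/2$ if $|z(\tau)|=\beta$.

Now run \eqref{fb} on all of $I$ without stopping. Fix the signs before a given cell, and let $z^\pm,y^\pm$ correspond to the two signs on that cell. The difference $D=z^+-z^-=y^+-y^-$ starts at $0$. It satisfies $\dot D=\frac12+a(t)D$ with a bounded $a\ge0$, because $\sat$ is nondecreasing and Lipschitz. So $D$ is at least half the elapsed time, and the integral of $|y^+|+|y^-|$ over the cell is at least $1/(4n^2)$. Thus, with conditional probability at least $1/2$, the integral of $|y|$ over the cell is at least $1/(8n^2)$.

By Hoeffding's inequality, with probability at least $1-e^{-n/8}$ this happens on at least $n/4$ cells. In that event, call the coordinate good; then $\int_0^1|y|\,dt\ge\beta^2/32$. Whether or not the strategy stops, \eqref{Gj} gives $G_j\ge\beta/64-\beta/256$ for a good coordinate. For every coordinate it gives $G_j\ge-\beta/256$. Hence the target is reached if at least half of the coordinates are good.

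Take independent signs in different coordinates. For fixed $\omega$, the probability of failure is at most $2^me^{-nm/16}<e^{-nm/32}$. If $|\Omega'|\le e^{nm/32}$, some choice of signs succeeds for all $\omega\in\Omega'$ at once.

\smallskip
\emph{Example {\rm(b)}.}
Let $u(t),\omega(t)\in[-1,1]^d$, $x_0=0$ and $\dot x=(u-\omega)/(2\sqrt d)$. This system is additive after rescaling the control. The target is $\{|x|\ge1/(3n)\}$.

Against any strategy, build step by step the continuous disturbance $\omega(t)=\eta^{-1}\int_{t-2\eta}^{t-\eta}u$, where $u=0$ at negative times. Then $|x(1)|\le\eta$. Hence $V(\Omega)\ge1/(3n)$.

For a small set of disturbances, put $z_j=\int(u_j-\omega_j)$. Let $u_j$ be an independent uniform sign on each of $n$ equal cells until $|z_j|$ reaches $1/n$, and let $u_j=\omega_j$ afterwards. Without this switch, the two signs would lead to values differing by $2/n$ at the end of a cell, so at least one of them reaches the threshold. For fixed $\omega$, a coordinate therefore fails to reach it with probability at most $2^{-n}$. The probability that at least half of the coordinates fail is at most $2^d2^{-nd/2}<2^{-nd/4}$. Otherwise $|x(1)|\ge1/(2\sqrt2\,n)$, and the target is reached. If $|\Omega'|\le2^{nd/4}$, some choice of signs succeeds on all of $\Omega'$.

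\smallskip
\emph{Example {\rm(c)}.}
Let $U=\{u\in\R^2:|u|\le1,\ u_1\le0\}$ and $\dot x=Q(\omega(t))u$, where $Q(\varphi)$ is the rotation through the angle $\varphi$. Put
\[
\theta=n^{-1/2},\qquad h=\frac1{8n},\qquad\rho=\frac{nh\sin\theta}4,\qquad x_0=(-\rho,0).
\]
The target is $\{0\}$. The disturbances are the right-continuous step functions that start at $0$ and jump by $\pm\theta$ at each of the instants $i/(2n)$, $i=1,\dots,n$, and nowhere else.

Put $(y,z)=Q(-\omega(t))x$. Between jumps, $(\dot y,\dot z)=u$. A jump with sign $\sigma$ transforms $(y,z)$ into
\[
(y\cos\theta+\sigma z\sin\theta,\ z\cos\theta-\sigma y\sin\theta).
\]
Note that $\cos^n\theta\ge(1-\frac1{2n})^n\ge\frac12$. Against any strategy, choose the signs successively so that $\sigma z\le0$. Then $y(1)\le-\rho\cos^n\theta\le-\rho/2$. Hence $V(\Omega)\ge\rho/2\ge\theta/128$.

Let $|\Omega'|\le2^{n/6}$. On the interval before each jump, the controller predicts its sign by a majority vote among the members of $\Omega'$ consistent with the past. It keeps $u_1=0$ and steers $z$ to $h$ times the predicted sign. This is feasible by induction. Indeed, $|y|\le\rho+nh\sin\theta\le\frac54nh\theta$, so $|z|\le\frac94h$ after a jump, while the interval has length $4h$.

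Each wrong prediction at least halves the number of consistent members, so there are at most $n/6$ of them. After the last jump,
\[
y=-\rho\cos^n\theta+h\sin\theta\sum_{i=1}^n\pm\cos^{n-i}\theta
\ge-\rho+h\sin\theta\Bigl(\frac{5n}{12}-\frac n6\Bigr)=0,
\]
where the minus signs correspond to the wrong predictions. At that instant $|y|+|z|<1/2$. So the constant control $-2(y,z)$ belongs to $U$, and it brings the state to the origin in the remaining time $1/2$.

\smallskip
\emph{Example {\rm(d)}.}
Put $d=9n^2$, $\delta=1/(2n)$, $x_0=0$, and
\[
\dot x=\frac{u-\omega(t)}{2\sqrt n},\qquad u\in[0,1]^d,\qquad\sum_ju_j\le2n .
\]
A disturbance is specified by distinct indices $j_1,\dots,j_n$; we say that $j_i$ is \emph{called} at the instant $i\delta$. The coordinate $\omega_{j_i}$ equals $0$ before $i\delta$, $2$ on $[i\delta,(i+1)\delta)$, and $1$ afterwards. The other coordinates vanish. We have $|u-\omega|^2\le2n+n+3\le4n$, so the speed is at most $1$. The system is additive after rescaling the control. The target is the convex set $\{x:\dist(x,\R^d_+)\le\delta/4\}$. Put $z=2\sqrt n\,x$.

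For $t\le1/2$ we have $\sum_j\int_0^tu_j\le n$. So fewer than $8n^2$ coordinates satisfy $\int_0^tu_j>\delta/4$. Against any strategy we can therefore call, at each instant $i\delta$, a new index $j$ with $\int_0^{i\delta}u_j\le\delta/4$. Each of the $n$ called coordinates then has $z_j(1)\le-3\delta/4$. Thus $\dist(x(1),\R_+^d)\ge3\delta/8$, and $V(\Omega)\ge\delta/8$.

Let $|\Omega'|\le n^{n/4}$. The controller sets $u_j=1$ for all indices already called. On $[(i-1)\delta,i\delta)$ it also sets $u_j=1$ for the $n$ most frequent values of $j_i$ among the members of $\Omega'$ consistent with the past, or for all such values if there are fewer than $n$. All other coordinates of $u$ are zero. If the actual $j_i$ is not among the chosen values, the number of consistent members falls by a factor of at least $n$. So at most $n/4$ indices are missed. A missed index has $z_j(1)\ge-\delta$, and every other index has $z_j(1)\ge0$. Hence
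\[
\dist(x(1),\R^d_+)\le\frac{\delta\sqrt{n/4}}{2\sqrt n}=\frac\delta4 ,
\]
and the target is reached.
\end{proof}

Theorems~\ref{th1}--\ref{th3} together give the table in the Introduction. In its first column, the lower bounds already hold for the classical decomposable set of all measurable disturbances, while the upper bounds hold for every $\Omega$. For these two classes of problems, giving up decomposability therefore does not change the order of $\log N(\varepsilon)$.

\begin{thebibliography}{99}

\bibitem{KS}
N.\,N.~Krasovskii, A.\,I.~Subbotin, \emph{Positional Differential Games}, Nauka, Moscow, 1974 (in Russian).

\bibitem{S19}
D.\,A.~Serkov, On a dynamic retention problem with an indecomposable set of disturbances, arXiv preprint, September 2019 (in Russian).

\bibitem{Ch}
A.\,G.~Chentsov, On a game problem of converging at a given instant of time, \emph{Mat. Sb.} 99(141) (1976), 394--420.

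\bibitem{Kr}
A.\,V.~Kryazhimskii, The problem of optimization of the ensured result: unimprovability of full-memory strategies, in: \emph{Constantin Carath\'eodory: An International Tribute}, World Scientific, 1991.

\bibitem{S14}
D.\,A.~Serkov, Guaranteed control design under $L_p$-compact constraints on the disturbance, arXiv:1408.6372.

\bibitem{GS}
M.\,I.~Gomoyunov, D.\,A.~Serkov, On guarantee optimization in control problem with finite set of disturbances, \emph{Vestn. Udmurt. Univ. Mat. Mekh. Komp. Nauki} 31 (2021).

\bibitem{S23}
D.\,A.~Serkov, On a construction of a partially non-anticipative multiselector and its applications to dynamic optimization problems, arXiv:2305.00306.

\bibitem{Le}
V.\,L.~Levin, Application of E.~Helly's theorem to convex programming, problems of best approximation and related questions, \emph{Mat. Sb.} 79(121) (1969), 250--263.

\bibitem{ABMT}
K.~Adiprasito, I.~B\'ar\'any, N.\,H.~Mustafa, T.~Terpai, Theorems of Carath\'eodory, Helly, and Tverberg without dimension, \emph{Discrete Comput. Geom.} 64 (2020), 233--258.

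\bibitem{SM}
P.\,O.\,M.~Scokaert, D.\,Q.~Mayne, Min-max feedback model predictive control for constrained linear systems, \emph{IEEE Trans. Automat. Control} 43 (1998), 1136--1142.

\bibitem{Sh}
A.~Shapiro, On complexity of multistage stochastic programs, \emph{Oper. Res. Lett.} 34 (2006), 1--8.

\bibitem{Fr}
A.~Friedman, \emph{Differential Games}, Wiley, New York, 1971.

\bibitem{Ma}
A.\,M.~Macbeath, A theorem on non-homogeneous lattices, \emph{Ann. of Math.} 56 (1952), 269--293.

\bibitem{ELR}
G.~Ewald, D.\,G.~Larman, C.\,A.~Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.

\bibitem{K85}
N.\,N.~Krasovskii, \emph{Control of a Dynamical System}, Nauka, Moscow, 1985 (in Russian).

\bibitem{CL}
N.~Cesa-Bianchi, G.~Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

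\end{thebibliography}
\end{document}
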